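# Tight Sample Complexity and Hardness of Learning the Restart Parameters of MultiVCRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—MultiVCRank ranks $m$ images through a hypergraph of $n$ visual concepts, and learns two or three restart parameters from labelled queries. We determine how many queries this takes in the worst case, for precision@1 and for parameters in the range $(1/2,1)$ of the scheme's convergence theorem. Let $m$ be large, $n\ge4$, and $\tau$ and $\epsilon$ small. To come within $\epsilon$ of the best precision achievable with score margin $\tau$, $\Theta(d/\epsilon^2)$ queries are necessary and sufficient at constant confidence, where
$$d=\min\{\log(1/\tau),\ \log m+\log\log(1/\tau),\ n\log(1+m/n)\}.$$
For exact scores ($\tau=0$) this gives $d=n\log(1+m/n)$, against $O(\log m)$ for PageRank. The reason is that two images can exchange places $2^{\Theta(n\log(1+m/n))}$ times as a single parameter moves. For exact scores it is also NP-hard to approximate the best training precision@$K$ within any constant factor, for every fixed $K$. The lower bounds use explicit databases with Gaussian affinities, and those for exact scores rely on extremely small score gaps.

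## I. INTRODUCTION

Li, Ye and Ng [1] introduced MultiVCRank for content-based image retrieval. The scheme clusters image regions into visual concepts, records Gaussian affinities within each concept, and ranks images by solving coupled tensor equations. They proved that the solution is unique, and that their iteration finds it, when every restart parameter exceeds $1/2$. They also proposed to fit these parameters by stochastic gradient descent, and stated that few training queries are needed.

This statement is plausible, since there are at most three parameters. For linear methods such as PageRank it is easy to justify: a logarithmic number of queries suffices, and the best parameter can be found in polynomial time. We ask how much of this holds for the nonlinear scheme, and prove three worst-case results for parameters in $(1/2,1)$.

1. Along a line in parameter space, the largest possible number of times that two images exchange places is $2^{\Theta(n\log(1+m/n))}$.
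2. For precision@1, we determine the number of training queries up to a constant factor, simultaneously in the numbers of images and concepts, the score margin, the accuracy and the confidence. The lower bound applies to every learning rule.
3. With exact scores, it is NP-hard to distinguish training sets on which some setting has perfect precision@$K$ from those on which every setting has precision@$K$ near zero.

The second result shows exactly when few queries are enough. The factor $d$ is $O(\log m)$ if the learner competes only with successes of margin at least $2^{-\mathrm{poly}(m)}$. With no margin and $n$ comparable to $m$, it is linear in the size of the database.

The main obstacle is the rigidity of the model. All three transition tensors come from one symmetric Gaussian tensor, so each interaction feeds back into its own inputs. We arrange the images and concepts in blocks indexed by points of a circle, and store one complex number in each block. The feedback then changes the moduli of these numbers, while their arguments remain exact integer multiples of one angle. Our databases are constructed for this purpose, and we make no claim about typical image collections.

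Section II discusses earlier work. Section III gives the construction and states the theorems, and Section IV concludes. The proofs are in the appendices.

## II. RELATED WORK

### A. Linear Ranking Methods

For a fixed query, personalized PageRank and ManifoldRank have scores proportional to $(I-aP)^{-1}o$, where $a$ is the damping parameter. By Cramer's rule, a score difference has the sign of a polynomial in $a$ of degree less than $m$. Thus two images swap at most $m-1$ times, and all rankings on a training set can be enumerated in polynomial time by isolating roots. Bressan and Peserico [2] showed that, in sufficiently large graphs, the top $k$ nodes can take all $k!$ orders within an arbitrarily short interval of damping factors.

### B. Tensor Ranking Methods

MultiVCRank builds on MultiRank [3] and HAR [4], and is related to multilinear PageRank [5]. The analyses in these papers concern existence, uniqueness and convergence. Our examples lie well inside the range where all three are guaranteed.

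### C. Data-Driven Parameter Tuning

Gupta and Roughgarden [6] formulated parameter tuning as a statistical learning problem. The closest result to ours is due to Du, Huang and Sharma [7], who obtained pseudo-dimension $\Theta(\log m)$ for three linear label propagation families on $m$ nodes. Balcan and Sharma [8] gave a linear lower bound for tuning a Gaussian bandwidth, which changes the graph itself. In both works the graph varies between examples. Here the database and its affinities are fixed.

Le, Nguyen and Nguyen [9] treated general losses defined implicitly by polynomial conditions; see also the sharpening in [10]. The upper bound of [9] grows at least linearly in the number of unknowns, here $2m+n$, and their lower bound uses a polynomial objective designed for the purpose. Our matching bounds concern one existing algorithm and include the margin. Sharma [11] studies the computational cost of tuning for other algorithm families.

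### D. Sources of the Techniques

It is classical that the signs of sinusoids at rapidly increasing frequencies can be prescribed independently [12]. Plaisted [13] proved NP-hardness by encoding a Boolean assignment in a single point of the unit circle. Our upper bounds count sign patterns in the manner of Goldberg and Jerrum [14]. The main new step is the exact realization of exponentially high frequencies by the equations of [1].

## III. LEARNING THE RESTART PARAMETERS

### A. Problem Definition

Throughout, $\log$ has base 2, $\iota=\sqrt{-1}$, and $[\cdot]$ denotes an indicator. We put
$$\Lambda=n\log(1+m/n).$$
This quantity increases with $m$ and $n$, and $\Lambda\ge\log(1+m)$.

A database has $m$ images and $n$ concepts. If image $i$ contains concept $k$, let $f_{ik}$ be the average feature vector of its regions in that concept. The affinity tensor of [1] is
$$t_{ijk}=\exp\big(-\|f_{ik}-f_{jk}\|^2/2\sigma^2\big)\tag{1}$$
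when both images contain the concept, and zero otherwise. Normalizing over the first, second or third index gives $T^{(1)}$, $T^{(2)}$ or $T^{(3)}$, with zero fibres replaced by uniform ones.

A query supplies probability vectors $o$ on the images and $r$ on the concepts. These are normalized Gaussian similarities of the query to the images, and of its regions to the concept centroids. MultiVCRankII ranks images by $x$, where the probability vectors $x,y,z$ solve
$$\begin{aligned}x&=(1-\alpha)T^{(1)}yz+\alpha o,\\ y&=(1-\beta)T^{(2)}xz+\beta o,\\ z&=(1-\gamma)T^{(3)}xy+\gamma r.\end{aligned}\tag{2}$$
Here $(T^{(1)}yz)_i=\sum_{j,k}t^{(1)}_{ijk}y_jz_k$, and the other products are analogous.

We take $\theta=(\alpha,\beta,\gamma)$ in $\mathcal P=(1/2,1)^3$. At probability vectors, the Jacobian of the right side of (2) has norm at most $2\max(1-\alpha,1-\beta,1-\gamma)<1$ with respect to $\max(\|x\|_1,\|y\|_1,\|z\|_1)$ [1, Appendix A]. So this map is a contraction, and its fixed point is unique and continuous in $\theta$.

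Since $t_{ijk}=t_{jik}$, the choice $\alpha=\beta$ gives $x=y$, which is MultiVCRankI. Our upper bounds hold on $\mathcal P$ and on its subsets. Our lower bounds need only the segment
$$J=\{(3/4,\,3/4,\,\gamma):0.6\le\gamma\le0.9\}.$$
Every result therefore applies to both versions of the scheme.

An *example* is a query together with a nonempty proper subset $R$ of the images, called the targets. Its *margin* is
$$\mu_\theta=\max_{i\in R}x_i-\max_{j\notin R}x_j.$$
For a distribution of examples, let $\mathrm{err}_\tau(\theta)=\Pr[\mu_\theta\le\tau]$. Thus $1-\mathrm{err}_0$ is the expected precision@1, with ties between a target and a non-target counted as failures. We use discrete distributions to avoid questions of measurability.

Let $N(m,n,\tau,\epsilon,\delta)$ be the least sample size with the following property. For each database with at most $m$ images and $n$ concepts, some rule takes that many independent examples from an arbitrary unknown distribution and returns $\hat\theta$ such that
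$$\mathrm{err}_0(\hat\theta)\le\inf_\theta\mathrm{err}_\tau(\theta)+\epsilon\tag{3}$$
with probability at least $1-\delta$. For $\tau=0$, this asks for nearly the best precision@1.

### B. Construction of the Hard Hypergraphs

A *chain* is a pair $(G,H)$ of finite sets of nonnegative integers such that

- $\{0,1,2\}\subseteq G$ and $1\in H\subseteq G\setminus\{0\}$;
- every $g\ge2$ in $G$ equals $g'+h$ for some $g'\in G\setminus\{0\}$ and $h\in H$.

Let $C$ be a set of $q\ge4$ points on the unit circle with $\iota C=C$, and let $C_4=\{\pm1,\pm\iota\}$. The images are the pairs $(g,\omega)\in(G\cup\{*\})\times C$, where $*$ is an extra symbol. Those with a common $g$ form *block* $g$. The concepts are the pairs $(h,\rho)\in H\times C_4$. Hence $m=q(|G|+1)\ge4q$ and $n=4|H|\le m$. Put
$$\kappa=\frac1{4m},\qquad \nu=\frac{q\kappa}2\in\Big[\frac1{2m},\frac1{32}\Big],\qquad \zeta=\frac{\kappa\nu^2}{n}.$$

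For $i=(g,\omega)$, $j=(g',\omega')$ and $k=(h,\rho)$, define
$$\psi_{ijk}=\begin{cases}\operatorname{Re}(\bar\omega\omega'\rho),&g=g'+h,\\ \operatorname{Re}(\omega\overline{\omega'}\rho),&g'=g+h,\\ \operatorname{Re}(\bar\omega\omega')\operatorname{Re}\rho,&\{g,g'\}=\{0,*\},\ h=1,\\0,&\text{otherwise},\end{cases}$$
and
$$t_{ijk}=\tfrac12\big(1+[i=j]+\kappa\psi_{ijk}\big).\tag{4}$$
This tensor is positive, so it is irreducible as required in [1].

For $e\in G\setminus\{0\}$ and $\lambda\in[1/2,2/3]$, a *query with focus* $e$ is given by the positive probability vectors
$$\begin{aligned}o_{(g,\omega)}&=\frac{1-\lambda}m+\frac\lambda q[g=e]+\kappa\,[g\in\{0,*\}]\operatorname{Re}\omega,\\ r_{(h,\rho)}&=\frac1n+\frac\zeta2[h=1]\operatorname{Im}\rho.\end{aligned}\tag{5}$$

These data arise from feature vectors in $\mathbb R^m$. For fixed $k$, the symmetric matrix $\big(\sigma^2\ln(2t_{ijk})\big)_{i,j}$ has diagonal entries $\sigma^2\ln2$, and its other entries have modulus at most $\sigma^2/(2m)$. It is diagonally dominant, so it is the Gram matrix of vectors $f_{1k},\dots,f_{mk}$. These vectors satisfy (1). Give image $i$ one region with feature $f_{ik}$ for each $k$.

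Now translate the regions of concept $k$ so that their centroid is $A\mathbf e_k$, where $\mathbf e_k$ is a coordinate vector. For large $A$, the concepts are the optimal $n$-means clustering of the regions. Give image $j$ the global feature $\sigma\mathbf e_j$. A query with global feature $\sigma(\ln o_j)_j$ and a single region with feature $(\sigma^2/A)\sum_k(\ln r_k)\mathbf e_k$ then produces exactly $o$ and $r$.

### C. The Association Scores

On these databases the top of the ranking has a closed form.

**Theorem 1:** For each database (4), there are a continuous function $\phi:\mathcal P\to[0,\pi/2]$ and positive functions $U_g$ on $\mathcal P$, all independent of the query, with the following properties.

(a) For every $\theta\in\mathcal P$ and every query with focus $e$,
$$x_{(e,\omega)}=x_{\rm av}+\frac{2U_e}{q}\cos(e\phi-\arg\omega),\tag{6}$$
where $x_{\rm av}$ is the average score in block $e$. Every image in this block outscores every image outside it by at least $1/(8m)$.

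(b) On $J$, the function $\phi$ takes every value in $[\pi/4,\pi/3]$, and $U_e\ge m^{12-30e}$ for all $e\in G\setminus\{0\}$.

Appendix A contains the proof.

### D. Rank Reversals

Images $i$ and $j$ *swap $k$ times* along a segment if $x_i-x_j$ has strictly alternating signs at $k+1$ successive points of it.

**Theorem 2:** Let $m$ exceed an absolute constant and let $n\ge4$. Over all databases with at most $m$ images and $n$ concepts, all queries and all segments in $\mathcal P$, the largest number of swaps of two images is $2^{\Theta(\Lambda)}$. The lower bound holds on $J$.

The proof is given in Appendix B. It uses the chain
$$G=\{jD^l:0\le j\le D,\ 0\le l<p\},\qquad H=\{1,D,\dots,D^{p-1}\},\tag{7}$$
where $D\ge2$ and $p\ge1$ are integers. This chain reaches $D^p$ with only $|G|=p(D-1)+2$ elements. For instance, $D=50$, $p=25$ and $C=C_4$ give 4912 images and 100 concepts, about the size of the Corel experiment in [1]. Two of these images swap more than $10^{41}$ times along $J$.

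### E. The Number of Training Queries

**Theorem 3:** There are absolute constants $m_0$ and $\tau_0>0$ such that, for $m\ge m_0$, $n\ge4$, $0\le\tau\le\tau_0$ and $0<\epsilon,\delta<1/64$,
$$N(m,n,\tau,\epsilon,\delta)=\Theta\Big(\frac{d+\log(1/\delta)}{\epsilon^2}\Big),$$
where
$$d=\min\Big\{\log\frac1\tau,\ \ \log m+\log\log\frac1\tau,\ \ \Lambda\Big\}.$$
For $\tau=0$ this means $d=\Lambda$. The implied constants are absolute.

We prove this in Appendix C. Table I lists the resulting regimes. The upper bound is attained by globally minimizing a suitable empirical error, so it is not a guarantee for gradient descent.

**TABLE I.** Order of $d$ as a function of the margin.

| Margin | Order of $d$ |
|---|---|
| $1/m\le\tau\le\tau_0$ | $\log(1/\tau)$ |
| $2^{-m}\le\tau\le1/m$ | $\log m$ |
| $2^{-2^\Lambda}\le\tau\le2^{-m}$ | $\log\log(1/\tau)$ |
| $0\le\tau\le2^{-2^\Lambda}$ | $n\log(1+m/n)$ |

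### F. The Cost of Training

We now give the learner a rational affinity tensor and a list of examples with rational query vectors. Rankings are those of the exact solution of (2), with any rule for breaking ties.

**Theorem 4:** Fix an integer $K\ge1$ and $0<\epsilon<1$. It is NP-hard to distinguish the following two cases, even for positive tensors of the Gaussian form (1).

- **Yes:** For some $\theta\in J$, the top $K$ images are targets in every example.
- **No:** For every $\theta\in\mathcal P$, at most an $\epsilon$ fraction of the examples have any target among the top $K$ images.

Appendix D gives the reduction. The best average precision@$K$ is 1 in the first case and at most $\epsilon$ in the second. The same holds for NDCG@$K$, which is also used in [1]. The reduction relies on very small score gaps: if a margin $\tau$ is allowed, Lemma 3 below shows that a grid of $O(\tau^{-6})$ settings suffices.

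## IV. CONCLUDING REMARKS

In the range $(1/2,1)$, the restart parameters of MultiVCRank can be learned for precision@1 from logarithmically many queries when even an exponentially small margin is allowed. Without a margin, the worst-case requirement rises to order $n\log(1+m/n)$, and no polynomial-time method approximates the best training precision within a constant factor unless P = NP.

Our lower bounds use high-dimensional features and place every image in every concept. We have not determined the sample complexity for a fixed feature dimension, or for restart parameters below $1/2$.

## APPENDIX A
## PROOF OF THEOREM 1

Write $a=1-\alpha$, $b=1-\beta$ and $c=1-\gamma$.

*Step 1: Reduction to one complex number per block.* Since $\iota C=C$, we have $\sum_{\omega\in C}\omega=\sum_{\omega\in C}\omega^2=0$. Hence
$$\sum_{\omega\in C}\omega\operatorname{Re}(\bar\omega w)=\frac q2w\qquad(w\in\mathbb C),\tag{8}$$
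and likewise for $C_4$. The sum of $\psi_{ijk}$ over any one index is zero, and $\psi_{iik}=0$. The normalizing sums of (4) are therefore $(m+1)/2$ in the first two modes and $n(1+[i=j])/2$ in the third. So (2) reads
$$\begin{aligned}x_i&=\frac a{m+1}\Big(1+y_i+\kappa\sum_{j,k}\psi_{ijk}y_jz_k\Big)+\alpha o_i,\\ z_k&=\frac cn\Big(1+\kappa\sum_{i,j}\psi_{ijk}x_iy_j\Big)+\gamma r_k.\end{aligned}\tag{9}$$
The equation for $y$ is the first one with $x,y$ exchanged and $a,\alpha$ replaced by $b,\beta$.

Define
$$u_g=\sum_\omega\omega\,x_{(g,\omega)},\qquad v_g=\sum_\omega\omega\,y_{(g,\omega)},\qquad s_h=\sum_\rho\rho\,z_{(h,\rho)},$$
and set $u_g=v_g=0$ for integers $g\notin G$. For $i=(g,\omega)$ and $k=(h,\rho)$, the two sums in (9) equal $\operatorname{Re}(\bar\omega\Psi_g(v,s))$ and $\operatorname{Re}(\bar\rho\,\Xi_h(u,v))$, where
$$\begin{aligned}\Psi_g(v,s)&=\sum_{h\in H}(v_{g-h}s_h+v_{g+h}\bar s_h)+[g=0]\,v_*\operatorname{Re}s_1\quad(g\in G),\\ \Psi_*(v,s)&=v_0\operatorname{Re}s_1,\\ \Xi_h(u,v)&=\sum_{g\in G}(u_{g+h}\bar v_g+v_{g+h}\bar u_g)+[h=1]\operatorname{Re}(\bar u_0v_*+\bar u_*v_0).\end{aligned}$$
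Applying (8) to (9) gives
$$\begin{aligned}u_g&=\frac a{m+1}\big(v_g+\nu\Psi_g(v,s)\big)+\alpha\nu[g\in\{0,*\}],\\ v_g&=\frac b{m+1}\big(u_g+\nu\Psi_g(u,s)\big)+\beta\nu[g\in\{0,*\}],\\ s_h&=\frac{2c\kappa}n\Xi_h(u,v)+\iota\gamma\zeta[h=1].\end{aligned}\tag{10}$$

The maps $\Psi$ and $\Xi$ are real-bilinear, with $\|\Psi(v,s)\|_1\le3\|v\|_1\|s\|_1$ and $\|\Xi(u,v)\|_1\le\|u\|_1\|v\|_1$. On the ball $\max(\|u\|_1,\|v\|_1,\|s\|_1)\le1$, the right side of (10) thus has Lipschitz constant at most
$$\max\Big\{\frac{1+6\nu}{2(m+1)},\ \frac{2\kappa}n\Big\}<1.$$
The triple obtained from $x,y,z$ lies in this ball, so it is the only solution of (10) there. Neither $e$ nor $\lambda$ occurs in (10). Hence this triple is the same for all the queries (5).

*Step 2: The arguments.* We look for a solution of the form
$$u_g=U_g\exp(\iota g\phi),\quad v_g=V_g\exp(\iota g\phi),\quad s_h=S_h\exp(\iota h\phi),\tag{11}$$
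with $u_*=U_*$, $v_*=V_*$ and nonnegative $U,V,S$. Let $\Psi^\phi(V,S)$ be $\Psi(V,S)$ with $\operatorname{Re}s_1$ replaced by $S_1\cos\phi$. Put
$$P=U_0V_*+U_*V_0,\qquad w=\frac{2c\kappa}nP+\iota\gamma\zeta.$$
Substitution shows that (11) solves (10) whenever
$$\begin{aligned}U_g&=\frac a{m+1}\big(V_g+\nu\Psi^\phi_g(V,S)\big)+\alpha\nu[g\in\{0,*\}],\\ V_g&=\frac b{m+1}\big(U_g+\nu\Psi^\phi_g(U,S)\big)+\beta\nu[g\in\{0,*\}],\\ S_h&=\frac{2c\kappa}n\sum_{g\in G}(U_{g+h}V_g+V_{g+h}U_g)+[h=1]\,|w|,\\ \phi&=\arg w.\end{aligned}\tag{12}$$

Consider the compact convex set on which $U,V,S$ are nonnegative with 1-norms at most 1, and $0\le\phi\le\pi/2$. There $\operatorname{Re}w\ge0$ and $\operatorname{Im}w>0$, so $\arg w$ is continuous and lies in $[0,\pi/2]$. The first three right sides of (12) are nonnegative. The first two have 1-norm at most $(1+3\nu)/(2m+2)+2\nu<1$, and the third has 1-norm at most $\kappa/n+\zeta<1$. Brouwer's theorem gives a solution of (12). By Step 1, the actual triple $(u,v,s)$ has the form (11).

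From (12), the numbers $U_0,V_0,S_1$ are positive. Moreover, for $h\in H$ and $g,g+h\in G$,
$$U_{g+h}\ge\frac{a\nu}{m+1}V_gS_h,\qquad V_{g+h}\ge\frac{b\nu}{m+1}U_gS_h,\qquad S_h\ge\frac{2c\kappa}nV_0U_h.\tag{13}$$
Induction along the chain shows that every $U_g$ is positive. Since $s_1\ne0$ and $z$ is continuous in $\theta$, so is $\phi=\arg s_1$.

*Step 3: Part (a).* By (9), both $x_i-\frac a{m+1}y_i$ and $y_i-\frac b{m+1}x_i$ are affine functions of $(\operatorname{Re}\omega,\operatorname{Im}\omega)$ on each block. Hence $x_i$ is such a function too. By (8), on block $e$ it equals $x_{\rm av}+(2/q)\operatorname{Re}(\bar\omega u_e)$, which is (6).

Let $i$ be in block $e$ and $j$ outside it. Then (5), (9) and $m\ge4q$ give
$$x_i-x_j\ge\frac12\Big(\frac1{2q}-\kappa\Big)-\frac{1+2\kappa}{2m}\ge\frac7{8m}-\frac3{4m}=\frac1{8m}.$$

*Step 4: Part (b).* On $J$ we have $a=b=1/4$. Also $(1+3\nu)/(4m+4)<1/60$, because $m\ge16$. By (12), the number $W=\max(\|U\|_1,\|V\|_1)$ satisfies $W\le W/60+3\nu/2$, so $W\le2\nu$. Using (12) again, each of $U_0,U_*,V_0,V_*$ lies in $[3\nu/4,\,4\nu/5]$. Thus $\nu^2\le P\le3\nu^2/2$, and
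$$\tan\phi=\frac\gamma{1-\gamma}\cdot\frac{\nu^2}{2P}.$$
This is less than 1 at $\gamma=0.6$ and at least 3 at $\gamma=0.9$. By continuity, $\phi$ takes all values in $[\pi/4,\pi/3]$.

Finally, let $\xi=m^{-6}$. Since $m\ge16$, $n\le m$ and $\nu\ge1/(2m)$, each of
$$U_0,\qquad V_0,\qquad \gamma\zeta,\qquad \frac{\nu}{4(m+1)},\qquad \frac{2c\kappa V_0}n$$
is at least $\xi$ on $J$. In particular $S_1\ge|w|\ge\xi$. We claim that $U_g,V_g\ge\xi^{5g-2}$ for positive $g\in G$. For $g=1$ this follows from (13). For $g=g'+h$ with $g',h$ positive, induction and (13) give $S_h\ge\xi^{5h-1}$, and then
$$U_g,V_g\ge\xi\cdot\xi^{5g'-2}\cdot\xi^{5h-1}=\xi^{5g-2}.$$
Since $\xi^{5e-2}=m^{12-30e}$, the proof is complete. ∎

## APPENDIX B
## PROOF OF THEOREM 2

We use the two-homogeneous Bézout theorem [15]. Consider $k_1+k_2$ polynomial equations in two groups of $k_1$ and $k_2$ complex variables, where equation $l$ has degrees at most $(a_l,b_l)$ in these groups. The number of isolated solutions is at most the coefficient of $X^{k_1}Z^{k_2}$ in $\prod_l(a_lX+b_lZ)$.

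**Lemma 1:** For every database, query and pair of images $i,j$, there is a nonzero real polynomial $F(\theta,Y)$ of degree $2^{O(\Lambda)}$ such that $F(\theta,x_i-x_j)=0$ on $\mathcal P$.

*Proof.* Let $\mathcal V\subset\mathbb C^{3+2m+n}$ be the variety defined by (2), with $\theta$ among the variables. Along the graph of the probability solution over $\mathcal P$, the Jacobian of the equations in $(x,y,z)$ is the identity minus a matrix of norm less than 1. The graph is therefore a connected set of smooth points of $\mathcal V$. It lies in one irreducible component $\mathcal W$, of dimension 3.

Map $\mathcal W$ to $\mathbb C^4$ by $(\theta,x_i-x_j)$. The Zariski closure of the image is irreducible. It has dimension 3, since its projection to $\theta$ contains $\mathcal P$. So it is the zero set of an irreducible polynomial $F$.

Outside a subvariety of dimension at most 2, the fibres over this hypersurface are finite, nonempty and disjoint from the other components of $\mathcal V$. A generic line avoids that subvariety and meets the hypersurface in $\deg F$ distinct points. Adding the three equations of the line to (2) gives a square system with at least $\deg F$ isolated solutions.

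In the groups $(x,y)$ and $(z,\theta)$, this system has $2m$ equations of degrees at most $(1,2)$, $n$ of degrees at most $(2,1)$, and three of degrees at most $(1,1)$. The Bézout product is dominated coefficientwise by $2^n(X+2Z)^{2m+n+3}$. Hence
$$\deg F\le2^{2n+3}\binom{2m+n+3}{n+3},$$
which is $2^{O(\Lambda)}$ when $n\le m$.

When $n>m$, eliminate $z$ using the last equation of (2). This leaves $2m$ equations of total degree at most 5 and three affine equations. The ordinary Bézout bound gives $\deg F\le5^{2m}$, and in this case $\Lambda\ge m$.

To obtain real coefficients, replace $F$ by its real or imaginary part, whichever is nonzero. ∎

*Upper bound.* Suppose that $x_i-x_j$ strictly alternates in sign at $k+1$ points of a segment. Choose a small $\eta$ such that $x_i-x_j-\eta$ still alternates and $F(\cdot,\eta)\not\equiv0$. Move the segment slightly so that the alternation persists and $F(\cdot,\eta)$ does not vanish identically on it. The restriction of $F(\cdot,\eta)$ to the segment has at least $k$ zeros. Thus $k\le\deg F$.

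*Lower bound.* Given the limits $m\ge16$ and $n\ge4$, let $p=\min(\lfloor n/4\rfloor,\lfloor m/16\rfloor)$. Let $D\ge2$ be the largest power of two not exceeding $m/(8p)$. With $C=C_4$, the chain (7) gives $4p\le n$ concepts and at most $4(pD+2)\le8pD\le m$ images. Moreover,
$$p\log D\ge\Lambda/48.\tag{14}$$
Indeed, if $n\le m/4$, then $p\ge n/8$ and $D^6\ge(m/2n)^3\ge1+m/n$. Otherwise $p\ge m/32$, while $\Lambda\le3m/2$.

Take a query with focus $e=D^p$. By (6), $x_{(e,1)}-x_{(e,-1)}=U_e\cos(e\phi)$. As $\phi$ passes from $\pi/4$ to $\pi/3$, the angle $e\phi$ passes through at least $\lfloor e/12\rfloor$ consecutive multiples of $\pi$. So these two images swap at least $\lfloor D^p/12\rfloor-1=2^{\Omega(\Lambda)}$ times. ∎

## APPENDIX C
## PROOF OF THEOREM 3

We use three standard facts, with $0<\epsilon,\delta<1/64$.

- **(F1)** For a class of $\{0,1\}$-valued functions of VC dimension $k$, a sample of size $O((k+\log(1/\delta))/\epsilon^2)$ estimates all their means within $\epsilon/2$, with probability at least $1-\delta$ [12, Ch. 4].
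- **(F2)** Suppose that, for every distribution on $\{1,\dots,k\}\times\{0,1\}$, a rule finds with probability at least $1-\delta$ a classifier whose error is within $\epsilon$ of the best possible. Then the rule needs $\Omega((k+\log(1/\delta))/\epsilon^2)$ samples [12, Ch. 5].
- **(F3)** The complement in $\mathbb R^3$ of the zero sets of $s$ nonzero polynomials of degree at most $\Delta$ has $O((s\Delta)^3)$ connected components [16].

### A. Three Lemmas

**Lemma 2:** Let $f_1,\dots,f_s$ be continuous on a cube in $\mathbb R^3$. Suppose that $F_l(\theta,f_l(\theta))=0$ for nonzero real polynomials $F_l$ of degree at most $\Delta$. Then the vector $([f_l>0])_l$ takes $O((s\Delta)^3)$ values.

*Proof.* Choose one witness point for each value. Take $\eta>0$ smaller than every positive value of the $f_l$ at the witnesses, and such that no $F_l(\cdot,\eta)$ is identically zero. At the witnesses, the vectors $(f_l-\eta)_l$ have no zero entry and have distinct sign patterns.

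Move the witnesses slightly into the interior of the cube and off the zero sets of the $F_l(\cdot,\eta)$, keeping these patterns. They then lie in distinct components of the complement of those zero sets and the six planes bounding the cube. Apply (F3). ∎

The next two lemmas are uniform as $\theta$ approaches $(1/2,1/2,1/2)$, where the contraction bound tends to 1.

**Lemma 3:** For every database and query, $\|x(\theta)-x(\theta')\|_\infty\le\sqrt{2\|\theta-\theta'\|_\infty}$ on $\mathcal P$.

*Proof.* Let $t$ be the largest total variation distance between corresponding vectors of the two solutions. By coupling the factors independently, corresponding product distributions, such as $y\otimes z$ and $y'\otimes z'$, are at distance at most $1-(1-t)^2$. Stochastic maps do not increase this distance. So (2) gives
$$t\le\tfrac12(2t-t^2)+\|\theta-\theta'\|_\infty.$$
Hence $t^2\le2\|\theta-\theta'\|_\infty$, and $\|x-x'\|_\infty\le t$. ∎

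For $\theta\in\mathcal P$, put $\chi(\theta)=\max(\alpha,\beta,\gamma)-1/2$.

**Lemma 4:** Fix a database, a query and $\theta^0\in\mathcal P$. On the complex polydisc of radius $\chi(\theta^0)/200$ about $\theta^0$, there is a holomorphic function of 1-norm at most 2 that agrees with $x$ at the points of $\mathcal P$.

*Proof.* Write $\chi=\chi(\theta^0)$, $\eta=\chi/200$ and $\xi=\chi/4$. For $\theta=(\theta_1,\theta_2,\theta_3)$ in the polydisc, let $E_p=|\theta_p|+|1-\theta_p|-1$.

If $\chi>1/4$, then $E_p\le2\eta\le8\eta\chi$. If $\chi\le1/4$, then $\theta_p$ and $1-\theta_p$ have real parts at least $1/8$. The inequality $|w|\le\operatorname{Re}w+(\operatorname{Im}w)^2/(2\operatorname{Re}w)$ then gives $E_p\le8\eta^2$. In both cases,
$$E_p\le8\eta\chi=0.16\,\chi\xi.$$

Choose an index $p$ at which $\theta^0_p$ is largest. Set $\xi_p=(1-\chi)\xi$ for this index, and $\xi_p=\xi$ for the other two. We claim that the right side of (2) preserves the bounds
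$$\|x\|_1\le1+\xi_1,\qquad\|y\|_1\le1+\xi_2,\qquad\|z\|_1\le1+\xi_3.$$
It suffices to check, for $\{p,p',p''\}=\{1,2,3\}$, that
$$|1-\theta_p|\,(\xi_{p'}+\xi_{p''}+\xi_{p'}\xi_{p''})+E_p\le\xi_p.$$
After division by $\xi$, this follows for the chosen index and for the other two, respectively, from
$$\begin{aligned}(\tfrac12-\chi+\eta)(2+\xi)+0.16\chi&\le1-\chi,\\(\tfrac12+\eta)(2-\chi+\xi)+0.16\chi&\le1.\end{aligned}$$

Start from $(o,o,r)$ and iterate the right side of (2). The iterates are polynomials in $\theta$, and each of their three components has 1-norm at most 2 on the polydisc. By Montel's theorem, a subsequence converges to a holomorphic function. On $\mathcal P$, the limit is the solution of (2). ∎

### B. Upper Bound

It suffices to find $\{0,1\}$-valued losses $\ell_\theta$ of VC dimension $O(d)$ such that
$$[\mu_\theta\le0]\le\ell_\theta\le[\mu_\theta\le\tau].\tag{15}$$
By (F1), a minimizer of the empirical mean of $\ell_\theta$ then satisfies (3). We give one family of losses for each term of $d$.

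*The term $\Lambda$.* Take $\ell_\theta=[\mu_\theta\le0]$. On $k$ examples, these losses are determined by at most $km^2$ indicators $[x_i-x_j>0]$. If the examples are shattered, Lemmas 1 and 2 give $2^k\le(km^2)^3\,2^{O(\Lambda)}$. Hence $k=O(\Lambda+\log m)=O(\Lambda)$.

For the other two terms, let $\tau>0$. We construct approximate scores $\tilde x$ with $\|\tilde x-x\|_\infty\le\tau/4$. Their margin $\tilde\mu_\theta$ is within $\tau/2$ of $\mu_\theta$, so $\ell_\theta=[\tilde\mu_\theta\le\tau/2]$ satisfies (15).

*The term $\log(1/\tau)$.* Partition $\mathcal P$ into $O(\tau^{-6})$ cubes of side at most $\tau^2/32$. On each cube, let $\tilde x$ be the score vector at its centre. Lemma 3 gives the required accuracy. There are only $O(\tau^{-6})$ different losses, so their VC dimension is $O(\log(1/\tau))$.

*The term $\log m+\log\log(1/\tau)$.* Let $l_0$ be the least integer with $2^{-l_0}\le\tau^2/32$. On the corner cube $\chi\le2^{-l_0}$, use a constant approximation as above. For $1\le l<l_0$, partition the shell $2^{-l-1}<\chi\le2^{-l}$ into a bounded number of cubes of side $2^{-l-10}$.

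At the centre of such a cube, the radius in Lemma 4 exceeds four times the half-side. Cauchy's estimate on complex lines through the centre shows that the degree-$j$ part of the Taylor series has norm at most $2\cdot4^{-j}$ on the cube. A Taylor polynomial $\tilde x$ of degree $O(\log(1/\tau))$ therefore has the required accuracy.

The partition has $O(\log(1/\tau))$ cubes and is independent of the query. On each cube, the losses of $k$ examples are determined by the signs of at most $km^2$ polynomials $\tilde x_i-\tilde x_j-\tau/2$. By Lemma 2, shattering requires
$$2^k=O\big(k^3m^6\log^4(1/\tau)\big).$$
Thus $k=O(\log m+\log\log(1/\tau))$.

### C. Lower Bound

Call $k$ distinct queries *free at margin $\tau$* if query $j$ has two disjoint target sets $R_j^0,R_j^1$ with the following property. For each $b\in\{0,1\}^k$, some $\theta\in J$ gives margin greater than $\tau$ to query $j$ with targets $R_j^{b_j}$, for all $j$ at once.

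Given such queries, identify $(j,b)\in\{1,\dots,k\}\times\{0,1\}$ with query $j$ and targets $R_j^b$. A setting $\hat\theta$ gives positive margin to at most one of $R_j^0,R_j^1$. It therefore defines a classifier with error at most $\mathrm{err}_0(\hat\theta)$. By freeness, $\inf_\theta\mathrm{err}_\tau(\theta)$ is at most the error of the best classifier. So (F2) shows that (3) requires $\Omega((k+\log(1/\delta))/\epsilon^2)$ examples. It remains to find $\Omega(d)$ free queries.

Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer.

**Lemma 5:** Fix a database (4). Let $B\ge32$ be a power of two and let $t_1,\dots,t_k\in[0,1)$. Some $\theta\in J$ satisfies $\|B^j\phi/2\pi-t_j\|_{\mathbb T}\le1/B$ for all $j$.

*Proof.* The number $\vartheta=1/8+\sum_j\lfloor Bt_j\rfloor B^{-j-1}$ lies in $[1/8,1/6]$. The fractional part of $B^j\vartheta$ has the same first base-$B$ digit as $t_j$. By Theorem 1(b), we can choose $\phi=2\pi\vartheta$. ∎

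*First family.* Let $1\le k\le\Lambda/240$. By (14), the chain used in Appendix B contains all powers of two up to $32^k$. Delete the elements larger than $32^k$ from $G$ and $H$. What remains is a chain, and its database has $m'\le\min\{m,4(32^k+2)\}$ images.

Let query $j$ have focus $e=32^j$, and put $R_j^b=\{(32^j,(-1)^b)\}$. By Lemma 5, we can bring every $32^j\phi$ within $\pi/16$ of $b_j\pi$ modulo $2\pi$. By (6), the target then leads its block by at least
$$\tfrac12U_e\big(\cos\tfrac\pi{16}-\sin\tfrac\pi{16}\big)>\tfrac14U_e.$$
Theorem 1 shows that every margin exceeds $(m')^{-30\cdot32^k}$, which is at least $2^{-2^{O(k)}}$. For large $m_0$ and small $\tau_0$, we obtain
$$\Omega\big(\min\{\Lambda,\log\log(1/\tau)\}\big)\tag{16}$$
free queries.

*Second family.* Take $G=\{0,1,2\}$ and $H=\{1\}$. Let $C$ be the $q$-th roots of unity, with $q=2^{k+5}$. The database has $4q$ images and four concepts. For $0\le l<2^k$, the point $\omega_l=\exp(\iota(\pi/4+2\pi l/q))$ lies in $C$ and has argument in $[\pi/4,\pi/3]$.

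Use $k$ queries with focus 1 and distinct values of $\lambda$. Let $R_j^b$ consist of the images $(1,\omega_l)$ for which the $j$-th binary digit of $l$ is $b$. Choose $\theta\in J$ with $\phi=\arg\omega_l$. For every query, image $(1,\omega_l)$ is then first, with a lead of at least
$$\min\Big\{\frac1{32q},\ \frac2q(4q)^{-18}\Big(1-\cos\frac{2\pi}q\Big)\Big\}\ge2^{-O(k)}.$$
As $l$ varies, all $2^k$ patterns occur. We obtain
$$\Omega\big(\min\{\log m,\log(1/\tau)\}\big)\tag{17}$$
free queries.

The two minima in (16) and (17) sum to at least $d$. So one of the two families has $\Omega(d)$ free queries. ∎

## APPENDIX D
## PROOF OF THEOREM 4

We use the following consequence of the PCP theorem and parallel repetition [17], [18]. For every $\epsilon>0$ there is an integer $L$ for which the following problem is NP-hard. An instance has $k$ variables with labels in $\{0,\dots,L-1\}$ and a list of constraints $(j,j',\Pi)$, where $j\ne j'$ and $\Pi$ is a nonempty set of permitted label pairs. One must distinguish satisfiable instances from those in which every labelling satisfies at most an $\epsilon/2$ fraction of the constraints.

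*The reduction.* Fix the constants
$$M=\lceil2L^2/\epsilon\rceil,\qquad Q=M!,\qquad\eta=\frac1{20MLQ}.$$
Fix a power of two $B\ge\max\{32,(M+1)/\eta\}$. Choose a finite set $C$ of rational points on the unit circle, with $\iota C=C$, such that every arc of length $2\pi\eta$ contains at least $K$ of them. This is possible because rational points are dense in the circle.

Take the chain (7) with $D=B$ and $p=k+1$. Add to $G$ all numbers $B^j+sB^{j'}$ with $1\le j,j'\le k$ and $1\le s\le M$. The result is a chain, because each new element is obtained from a smaller one by adding $B^{j'}\in H$. Build the database (4).

For each constraint $(j,j',\Pi)$ and each $1\le s\le M$, create one example. Its query has focus $e=B^j+sB^{j'}$ and $\lambda=1/2$. Its targets are the images $(e,\omega)$ such that
$$\Big\|\frac{\arg\omega}{2\pi}-\frac{l+sl'}{LQ}\Big\|_{\mathbb T}\le2\eta\quad\text{for some }(l,l')\in\Pi.\tag{18}$$
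Condition (18) is read from a table of constant size. The database has polynomial size, and the entries of (4) and (5) are rationals with $O(\log m)$ bits. So the reduction takes polynomial time.

For $\theta\in\mathcal P$, put $\vartheta_j=B^j\phi(\theta)/2\pi$. By Theorem 1(a) and the choice of $C$, each of the top $K$ images in the example above is a pair $(e,\omega)$ with
$$\Big\|\frac{\arg\omega}{2\pi}-(\vartheta_j+s\vartheta_{j'})\Big\|_{\mathbb T}\le\eta.\tag{19}$$

*Satisfiable instances.* Let $(l_j)$ satisfy all constraints. By Lemma 5, some $\theta\in J$ has $\|\vartheta_j-l_j/(LQ)\|_{\mathbb T}\le1/B$ for all $j$. Then $\vartheta_j+s\vartheta_{j'}$ is within $(M+1)/B\le\eta$ of $(l_j+sl_{j'})/(LQ)$ modulo 1. By (18) and (19), the top $K$ images are targets in every example.

*Instances of value at most $\epsilon/2$.* Fix any $\theta\in\mathcal P$. Give variable $j$ a label $l_j$ that minimizes $\|Q\vartheta_j-l_j/L\|_{\mathbb T}$. Call an example successful if it has a target among its top $K$ images.

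Consider a constraint $(j,j',\Pi)$. If its example $s$ is successful, then (18) and (19) give a pair $(l,l')\in\Pi$ such that
$$\|\xi+s\xi'\|_{\mathbb T}\le3\eta,\qquad\text{where }\ \xi=\vartheta_j-\frac l{LQ},\quad\xi'=\vartheta_{j'}-\frac{l'}{LQ}.$$
Suppose that more than $L^2$ of its $M$ examples are successful. Then two of them, $s\ne s'$, use the same pair $(l,l')$. Subtracting gives $\|(s-s')\xi'\|_{\mathbb T}\le6\eta$. Since $s-s'$ divides $Q$,
$$\|Q\xi'\|_{\mathbb T}\le6Q\eta,\qquad\|Q\xi\|_{\mathbb T}\le3Q\eta+6MQ\eta.$$
Both bounds are at most $9/(20L)<1/(2L)$. Hence $l_j=l$ and $l_{j'}=l'$, so the constraint is satisfied.

A violated constraint therefore has at most $L^2$ successful examples. The overall fraction of successful examples is at most $\epsilon/2+L^2/M\le\epsilon$. ∎
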